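# Identification and Exact Minimax Risk in Regression Discontinuity Designs under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression discontinuity designs are often estimated from confidential records. Komarova and Nekipelov showed that the usual estimators become inconsistent when independent noise is added to make them differentially private. This paper determines what arbitrary private mechanisms can achieve.

For bounded outcomes, the sharp and fuzzy effects can be consistently estimated under $(\varepsilon_N,\delta_N)$-differential privacy if and only if $N(\varepsilon_N+\delta_N)\to\infty$. When this quantity has a finite limit, we characterize all weak limits of private estimators in any dominated model with a compact parameter space.

Above the threshold we obtain the local asymptotic minimax risk, including its constant. We assume a given Taylor smoothness class and a nondegenerate law at the cutoff, and the design density is unknown. For squared error and many other losses, the constant is the value of an explicit Gaussian decision problem. We solve this problem for equal-tailed error bounds, except when $\varepsilon_N+\delta_N$ is of exactly the order at which privacy begins to affect the rate. Under Gaussian differential privacy the solution covers that order too.

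**JEL Classification:** C13, C14, C21.

**Keywords:** Differential privacy; regression discontinuity; identification; limits of experiments; minimax constants

## 1 Introduction

Eligibility cutoffs for schools, benefits and medical treatment are usually studied with administrative records. The curators of such records increasingly protect them by differential privacy [12]. The two practices appear to conflict. A regression discontinuity (RD) estimate rests on the few individuals near the cutoff, while differential privacy limits how much any few individuals may matter.

Komarova and Nekipelov [16] made this concern precise. They proposed to study identification through the set of weak limits of private estimators. Their main results, Theorems 5 and 6, state that "smooth" private versions of the boundary kernel and local linear estimators are inconsistent for every bounded sequence of privacy parameters. The proofs treat the original estimator plus noise that is independent of the data. The authors conclude that differential privacy is incompatible with identification of the RD effect. A later revision restores identification when the curator can locate the parameter within the limiting set.

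In this paper we place no restriction on the mechanism. Write $\lambda_N=\varepsilon_N+\delta_N$, and let outcomes be bounded. If $N\lambda_N$ stays bounded, the negative conclusion of [16] holds for *every* mechanism, and no valid confidence set is informative. If $N\lambda_N\to\infty$, the conclusion does not extend beyond the mechanisms studied there, and the effect is identified.

Our main result gives the exact cost of privacy in the second case. With smoothness of known order $s$ and a nondegenerate law at the cutoff, the optimal rate is
$$\max\{N^{-s/(2s+1)},\ (N\lambda_N)^{-s/(s+1)}\}.$$
We determine the minimax constant at this rate, for both designs, as the value of a limit experiment. For equal-tailed error bounds we reduce that value to an optimization over kernels. The reduction holds under Gaussian differential privacy at all levels, and under $(\varepsilon_N,\delta_N)$-privacy unless $\lambda_N\asymp N^{-s/(2s+1)}$.

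The closest earlier results give rates. Cai, Chakraborty and Vuursteen [6] obtain the rate above, up to a logarithm, for regression at a point with uniform design, Gaussian errors and $N\delta_N\to0$. Lalanne, Garivier and Gribonval [17] obtain it for Lipschitz densities. Canonne et al. [7] determine the sample complexity of private simple tests up to constants. Exact results are available for binary data [4] and for regular problems in which privacy is asymptotically free [9, 21]. The local model of privacy is treated in [19, 22]. We know of no published minimax constant for a pointwise nonparametric parameter when central privacy has a first-order cost.

Several ingredients are borrowed:

- The noise laws and the quantile form of privacy come from [3, 4, 14], and privacy relative to a metric from [8].
- The coupling bounds follow [1, 5], and Theorem 1(a) is an application of subsample-and-aggregate [18, 21].
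- Limit experiments and one-step estimators are due to Le Cam (see [24]), and averaging over nuisance shifts is the Hunt–Stein device.
- The duality between kernels and least favorable functions follows [2, 11, 20].

We use the following guarantees. Two samples are *adjacent* if they differ in one record.

**DEFINITION 1.** *A Markov kernel $M$ from samples to outputs is $(\varepsilon,\delta)$-differentially private if $M(z,A)\le e^{\varepsilon}M(z',A)+\delta$ for all adjacent $z,z'$ and all events $A$. It is $\mu$-Gaussian differentially private [10] if $M(z,A)\le\Phi(\Phi^{-1}(M(z',A))+\mu)$ for all such $z,z',A$.*

Section 2 characterizes the weak limits of private estimators. Section 3 treats RD designs and contains the main results, Theorems 3 and 4. Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Identification with Arbitrary Private Mechanisms

### 2.1 Preliminaries

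The data are $N$ i.i.d. records in a standard Borel space. The curator fixes a bounded sequence of guarantees of one of two types. To each type we attach a level $\lambda_N>0$ and a noise distribution function $F$.

- For $(\varepsilon_N,\delta_N)$-privacy, $\lambda_N=\varepsilon_N+\delta_N$. With $a=\lim\varepsilon_N/\lambda_N$, the function $F$ solves $F(0)=1/2$ and $F'=a\min(F,1-F)+1-a$ on $\{0<F<1\}$. Its density is proportional to $e^{-a|x|}$ on a symmetric interval. For $a=1$ it is the standard Laplace density.
- For $\mu_N$-Gaussian privacy, $\lambda_N=\mu_N$ and $F=\Phi$.

An estimator sequence is *private* if it meets the guarantee for all large $N$. As in [16], we work with convergent sequences. We assume that $a$, the limit $c=\lim N\lambda_N\in[0,\infty]$, and the limits in (3.1) below exist. Every sequence has a subsequence with these properties.

Let $\xi$ denote an independent draw from $F$, and let TV denote total variation distance. For $t\ge0$ put $\Lambda_t(u)=F(F^{-1}(u)+t)$, where $F^{-1}(0)$ and $F^{-1}(1)$ are the endpoints of the support. Write
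$$Q\preceq_tQ'\quad\text{if}\quad Q(A)\le\Lambda_t(Q'(A))\ \text{ for all events }A.$$
A mechanism is *$t$-stable* if its output laws at adjacent samples always satisfy $\preceq_t$.

**LEMMA 1.**

*(a) The relation $\preceq_t$ implies $\mathrm{TV}\le t$. It is preserved by post-processing and mixing. It passes to weak limits, even if it holds only up to a uniform $o(1)$ term. Adding independent draws from $F$ to the coordinates of a statistic of $\ell_1$-sensitivity $t$ is $t$-stable.*

*(b) The output laws of a private mechanism at adjacent samples are within $\lambda_N$ in total variation. Its laws $Q_{N,P}$ under sampling from $P$ satisfy*
$$\mathrm{TV}(Q_{N,P},Q_{N,P'})\le N\lambda_N\,\mathrm{TV}(P,P').\tag{2.1}$$

*(c) Let $\lambda_N\to0$ and $\vartheta<1$. For all large $N$, every $\vartheta\lambda_N$-stable mechanism meets the guarantee.*

*(d) Let $\lambda_N\to0$ and $t\geq 0$. Private mechanisms satisfy $M_N(z,A)\le\Lambda_t(M_N(z',A))+o(1)$, uniformly over events $A$ and samples that differ in at most $t/\lambda_N$ records.*

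### 2.2 The set of weak limits

Let $\mathcal P$ be a model, and let estimators take values in a compact metric space $\Theta$.

**DEFINITION 2.** *A family $(Q_P)_{P\in\mathcal P}$ of laws on $\Theta$ is attainable if one private estimator sequence converges weakly to $Q_P$ under every $P\in\mathcal P$. A parameter $\theta$ is identified under privacy if the family of point masses at $\theta(P)$ is attainable.*

Definition 5 of [16] requires every estimator in the curator's class to be consistent. Here the curator may choose the mechanism and announce it.

**THEOREM 1.**

*(a) If $c=\infty$, every family of weak limits of a non-private estimator sequence is attainable.*

*(b) Let $c<\infty$, and let $\mathcal P$ be dominated by a probability measure $\nu$. Then $(Q_P)_{P\in\mathcal P}$ is attainable if and only if it extends to all probability measures $P\ll\nu$ in such a way that*
$$Q_P\preceq_{c\,\mathrm{TV}(P,P')}Q_{P'}\qquad\text{for all }P,P'\ll\nu.\tag{2.2}$$

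Theorem 1 of [16] asserts that a limiting set exists. Part (b) says what the limits are. They satisfy a privacy guarantee in which the population plays the role of the dataset, and they obey no other restriction.

### 2.3 Illustration

**EXAMPLE 1** (Average treatment effect). Assume unconfoundedness, bounded outcomes, Euclidean covariates and a propensity score in $(0,1)$. Fit a nearest-neighbor regression in each arm on half of the sample, and average the difference over the other half.

The fits are bounded, and they are $L^2$-consistent in each arm by [23]. The covariate law in each arm is equivalent to the marginal one, so the estimator is consistent. By Theorem 1(a), the effect is identified under privacy when $c=\infty$.

It is not identified when $c<\infty$. Take Bernoulli$(t)$ treated outcomes. By (2.1), the limit laws are continuous in $t$ in total variation, whereas distinct point masses are at distance one.

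## 3 Regression discontinuity design

### 3.1 Overview

A record is $(X,V)$, where $X$ is the running variable and the cutoff is $0$. The outcome $Y$ lies in $[0,1]$, and $W$ is the treatment indicator. Put $m(x)=E[V\mid X=x]$. The effect is $\tau=\phi(m(0+),m(0-))$, defined as follows.

- In the **sharp design**, $V=Y$ has dimension $d=1$, and $\phi(m_+,m_-)=m_+-m_-$.
- In the **fuzzy design**, $V=(Y,W)$ has dimension $d=2$, and $\phi$ is the jump in the first coordinate divided by the jump in the second.

### 3.2 Identifiability and non-identifiability

We first use only the continuity conditions of [15]. Let $\mathcal P_{RD}$ consist of the laws for which $X$ has a density, $P(0<\pm X<w)>0$ for all $w>0$, and $m(0\pm)$ exist. In the fuzzy design we also require a nonzero jump in the treatment probability.

**THEOREM 2.** *In either design, $\tau$ is identified under privacy on $\mathcal P_{RD}$ if and only if $N\lambda_N\to\infty$.*

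*Suppose that $N\lambda_N$ is bounded and that a private confidence set $I_N$ satisfies $\liminf_NP(\tau(P)\in I_N)\ge1-\alpha$ for each fixed $P\in\mathcal P_{RD}$. Then $\liminf_NP(t\in I_N)\ge1-\alpha$ for every $P\in\mathcal P_{RD}$ and every $t\in\tau(\mathcal P_{RD})$.*

### 3.3 The limit experiment and the exact minimax risk

From now on $N\lambda_N\to\infty$. Fix $s>0$ and $C_1,\dots,C_d>0$. Let $\Pi$ be the space of maps $\mathbb R\to\mathbb R^d$ that are polynomials of degree less than $s$ on each of $(-\infty,0)$ and $[0,\infty)$. Give it any norm. Let $\mathcal R$ be the set of measurable maps $r$ with $|r_j(x)|\le C_j|x|^s$ for all $j$ and $x$. Then $\Pi+\mathcal R$ is the Taylor class of [2, 20].

The law at the cutoff is summarized by $\eta=(f_\pm,m_\pm,\Sigma_\pm)$, the one-sided densities of $X$ and the conditional means and covariance matrices of $V$. We write $f_u,m_u,\Sigma_u$ for the values on the side that contains $u$.

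**ASSUMPTION 1.** *The numbers $f_\pm$ are positive. Each pair $(m_\pm,\Sigma_\pm)$ consists of the mean and covariance of a finitely supported law $G_\pm$ for $V$ that charges every vertex of $[0,1]^d$. In the fuzzy design, the denominator of $\phi(m_+,m_-)$ is nonzero.*

The condition on $G_\pm$ restricts only the first two moments. A nondegenerate law on $[0,1]$ shares these with a mixture of a Bernoulli law and a point mass at its mean. In the sharp design the condition therefore means positive variance on each side. In the fuzzy design it holds if, on each side, both treatment states occur and $Y$ has positive variance in each.

**DEFINITION 3.** *Let $P_N$ have design density $f_N$, conditional mean $m_N$ and conditional covariance $\Sigma_N$. The sequence $(P_N)$ approaches $\eta$ if*

*(i) $m_N=p_N+r_N$ on $[-1,1]$ for some $p_N\in\Pi$ and $r_N\in\mathcal R$;*

*(ii) $(f_N,m_N,\Sigma_N)(x_N)\to(f_\pm,m_\pm,\Sigma_\pm)$ whenever $x_N\to0\pm$.*

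No rate is imposed in (ii). Define
$$h_N=\max\{N^{-\frac1{2s+1}},(N\lambda_N)^{-\frac1{s+1}}\},\qquad \sigma_N=\frac1{\sqrt{Nh_N^{2s+1}}}\to\sigma,\qquad \kappa_N=\frac1{N\lambda_Nh_N^{s+1}}\to\kappa.\tag{3.1}$$
The limits $\sigma$ and $\kappa$ measure sampling noise and privacy noise, and $\max(\sigma,\kappa)=1$. Both are positive exactly when $\lambda_N\asymp N^{-s/(2s+1)}$.

Let $\mathcal K$ be the space of compactly supported, right-continuous, piecewise polynomial kernels $k:\mathbb R\to\mathbb R^d$. Put $\langle k,g\rangle=\int k^\top g$ and $\psi_k(u,v)=k(u)^\top(v-m_u)/f_u$. The worst-case bias, standard deviation and sensitivity of $k$ are given by
$$B(k)=\sum_jC_j\int|k_j(u)||u|^sdu,\qquad S(k)^2=\int\frac{k(u)^\top\Sigma_uk(u)}{f_u}du,\qquad D(k)=\sup\psi_k-\inf\psi_k.$$
The supremum and infimum run over $\mathbb R\times[0,1]^d$. Each of $B,S,D$ is a norm. For $p\in\Pi$, let $\dot\tau(p)=\nabla\phi(m_+,m_-)\cdot(p(0+),p(0-))$.

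**DEFINITION 4** (limit experiment). *The parameter is $(p,r)\in\Pi\times\mathcal R$ and the target is $\dot\tau(p)$. A rule selects a finite-dimensional space $\mathcal S\subset\mathcal K$ and observes the random linear functional*
$$\Xi(k)=\langle k,p+r\rangle+\sigma\mathbb G(k),\qquad k\in\mathcal S,$$
*where $\mathbb G$ is centered Gaussian with variance $S(k)^2$. It then draws a real decision $T$ from a law $K(\Xi)$. The Markov kernel $K$ must be continuous in total variation. If $\kappa>0$, it must also satisfy*
$$K(\mathbf x)\preceq_{D^*(\mathbf x-\mathbf x')/\kappa}K(\mathbf x')\qquad\text{for all }\mathbf x,\mathbf x'\in\mathcal S^*,\tag{3.2}$$
*where $D^*$ is the norm on $\mathcal S^*$ dual to $D$.*

Let $\mathbb L$ be a finite set of losses. Each loss is continuous, nonnegative, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Each is either bounded or a positive power of $|t|$. The value of the limit experiment is
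$$\mathcal L=\sup_{R>0}\mathcal L_R,\qquad \mathcal L_R=\inf_{\text{rules}}\ \sup_{\|p\|\le R,\ r\in\mathcal R}\ \max_{\ell\in\mathbb L}E\,\ell(T-\dot\tau(p)).$$

**THEOREM 3.** *Let $N\lambda_N\to\infty$ and let $\eta$ satisfy Assumption 1. In either design and under either type of guarantee,*
$$\inf_{(T_N)}\ \sup_{(P_N)}\ \limsup_{N\to\infty}\ \max_{\ell\in\mathbb L}E_{P_N}\,\ell\Big(\frac{T_N-\tau(P_N)}{h_N^s}\Big)=\mathcal L.$$
*The infimum is over all private estimator sequences, which may depend on $\eta$. The supremum is over all sequences that approach $\eta$.*

When $\kappa=0$, the proof of the lower bound does not use privacy. Privacy then has no first-order cost, even in the constant. This case includes every fixed $\varepsilon>0$.

### 3.4 Optimal error bounds

Fix $\alpha\in(0,1/2)$. We say that $T_N$ has *radius* $\varrho$ at $\eta$ if, for both signs and every sequence that approaches $\eta$,
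$$\limsup_NP_N\big(\pm(T_N-\tau(P_N))>\varrho h_N^s\big)\le\alpha.$$
Then $T_N\pm\varrho h_N^s$ is an equal-tailed confidence interval of asymptotic level $1-2\alpha$.

Let $q(t_1,t_2)$ be the $(1-\alpha)$-quantile of $t_1\mathcal N+t_2\xi$, where $\mathcal N$ is standard normal and independent of $\xi$. Call $k\in\mathcal K$ *feasible* if $\langle k,p\rangle=\dot\tau(p)$ for all $p\in\Pi$. Put
$$\rho(\eta)=\inf_{k\text{ feasible}}J_\eta(k),\qquad J_\eta(k)=B(k)+q\big(\sigma S(k),\kappa D(k)\big).\tag{3.3}$$

**THEOREM 4.** *Let $N\lambda_N\to\infty$, and consider either design.*

*(a) For every $\gamma>0$, a single private estimator sequence has radius $(1+\gamma)\rho(\eta)$ at every $\eta$ that satisfies Assumption 1. The mechanism also releases a consistent estimate of $\rho(\eta)$, which is positive and finite.*

*(b) Let $\eta$ satisfy Assumption 1. If $\sigma=0$, or $\kappa=0$, or the guarantee is Gaussian, then no private estimator has a radius smaller than $\rho(\eta)$ at $\eta$. In the remaining case, the attainable radii are bounded away from zero.*

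The estimator in (a) has two stages. A small fraction of the sample gives a private polynomial fit $\hat p$ and a private estimate $\hat\eta$, which selects a kernel $\hat k$. With a bandwidth $b$ slightly larger than $h_N$, the remaining $n$ records give
$$T_N=\phi(\hat p(0+),\hat p(0-))+\frac1{nb}\sum_i\hat\psi(X_i,V_i)+\frac{\hat D\,\xi}{\vartheta\lambda_Nnb},\qquad \hat\psi(x,v)=\frac{\hat k(x/b)^\top(v-\hat p(x))}{\hat f_x}.\tag{3.4}$$
Here $\hat D=\sup\hat\psi-\inf\hat\psi$, and $\vartheta$ is slightly below one. If $\lambda_N$ does not tend to zero, it is first reduced as described in the Appendix.

The weights in (3.4) depend on the data only through quantities that have already been privatized. The large global sensitivity found in [16] therefore does not arise.

### 3.5 Illustration

**EXAMPLE 2** (Sharp design with strong privacy). Let $f_\pm=f$, $m_\pm=m$, $C_1=C$ and $\sigma=0$. Put $\bar m=\max(m,1-m)$ and $z=F^{-1}(1-\alpha)$. Under pure differential privacy, $z=\log(1/(2\alpha))$.

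The problem (3.3) is convex and invariant under $k(u)\mapsto-k(-u)$, so we may take $k$ odd. Then $D(k)=2\bar m\|k\|_\infty/f$. Optimizing over the rescalings $k(\cdot/w)/w$ gives
$$\rho h_N^s=c_s\,C^{\frac1{s+1}}\Big(\frac{\bar m z}{fN\lambda_N}\Big)^{\frac s{s+1}},\qquad c_s=2(s+1)\Big(s^{-s}\inf_k\|k\|_\infty^s\int_0^\infty|k|u^s\Big)^{\frac1{s+1}}.\tag{3.5}$$

For every polynomial $p$ of degree less than $s$, feasibility implies
$$p(0)\le\int_0^\infty|k|u^s+\|k\|_\infty\int_0^\infty(|p|-u^s)^+.$$
Equality holds if $k$ is a positive multiple of $\operatorname{sign}(p)1\{|p|>u^s\}$ on $[0,\infty)$. The inequality applies to all rescalings, so a feasible kernel of that form attains the infimum in (3.5).

For $s=1$, take $p=1$. The uniform kernel is optimal and $c_1=2\sqrt2$.

For $s=2$, let $t\approx4.836$ solve $t^4-4t^3-4t^2=1$, and take $p(u)=1+t-tu$. The resulting kernel is
$$k=\frac{1_{[0,1)}-1_{[(t-1/t)/2,\ (t+1/t)/2)}}{1-1/t}\quad\text{on }[0,\infty).$$
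It is feasible, and $c_2\approx5.51$. The infimum in (3.5) is about $3.092$. The triangular local linear kernel $6(1-u)(1-2u)1_{[0,1)}$ gives $27/4$, so its radius is about 30% larger even at its best bandwidth.

Data-driven weights do have a first-order cost. If $f_N$ were known, one could sum $k(X_i/h_N)(Y_i-\frac12)/f_N(X_i)$. These terms have range $(1+o(1))\|k\|_\infty/f$, which gives (3.5) with $\bar m=1/2$. Not knowing the design density thus multiplies the optimal radius by at least $(2\bar m)^{s/(s+1)}$.

## 4 Conclusion

For bounded outcomes, differential privacy destroys identification of the RD effect exactly when $N(\varepsilon_N+\delta_N)$ fails to diverge. Above this threshold, and under the conditions of Section 3.3, its first-order cost is described by the single constraint (3.2) in a Gaussian experiment.

The exact results take $s$ and $C_j$ as given, and they exclude weak first stages and one-sided noncompliance. We have not computed $\mathcal L$ in closed form for squared error. Nor have we computed the optimal radius under $(\varepsilon_N,\delta_N)$-privacy when $\lambda_N\asymp N^{-s/(2s+1)}$, although Theorem 3 covers that regime.

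## 5 Appendix

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** The density of $F$ is symmetric, log-concave and at most one. Hence $\Lambda_t$ is continuous, nondecreasing and concave, with $\Lambda_t(u)\le u+t$ and $\Lambda_t\circ\Lambda_{t'}=\Lambda_{t+t'}$.

(a) By concavity, $Q\preceq_tQ'$ is equivalent to the inequalities $\int\varphi\,dQ\le\beta_0+\beta_1\int\varphi\,dQ'$. Here $\beta_0+\beta_1u$ ranges over the nondecreasing affine majorants of $\Lambda_t$. The function $\varphi$ ranges over measurable, or equivalently continuous, maps into $[0,1]$. These inequalities survive post-processing, mixing and weak limits.

A shift of $F$ has monotone likelihood ratio. The Neyman–Pearson lemma therefore gives $\preceq_t$ for shifts of size at most $t$. Shifting one coordinate at a time proves the last claim.

(b) Let $u$ and $v$ be the probabilities of an event at adjacent samples. Under Gaussian privacy, $u-v\le\lambda_N$ by (a). Otherwise,
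$$u\le e^{\varepsilon_N}v+\delta_N,\qquad1-v\le e^{\varepsilon_N}(1-u)+\delta_N.\tag{5.1}$$
Adding these gives $u-v\le\tanh(\varepsilon_N/2)+\delta_N\le\lambda_N$. Under a maximal coupling, the number of records in which samples from $P$ and $P'$ differ is Binomial$(N,\mathrm{TV}(P,P'))$. This gives (2.1).

Parts (c) and (d) are immediate for Gaussian privacy, so consider the other type. Until it reaches one, $t\mapsto\Lambda_t(v)$ solves $\dot y=w(y)$, where $w(y)=a\min(y,1-y)+1-a$.

(c) Gronwall's inequality gives $\Lambda_t(v)\le e^{at}v+(1-a)te^{at}$. For $t=\vartheta\lambda_N$ and large $N$, we have $at\le\varepsilon_N$ and $(1-a)te^{at}\le\delta_N$.

(d) By (5.1),
$$u-v\le(e^{\varepsilon_N}-1)\min(v,1-v)+\delta_N=\lambda_Nw(v)+o(\lambda_N).$$
Thus $u\le\Lambda_{\lambda_N}(v)+o(\lambda_N)$ uniformly. The map $\Lambda_{\lambda_N}$ is $e^{\lambda_N}$-Lipschitz, so at most $t/\lambda_N$ iterations accumulate an error $o(1)$. ■

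**Proof of Theorem 1.** (a) By shrinking the privacy parameters by a common factor, we may assume that $\lambda_N\to0$. Choose integers $n_N$ and $J_N\to\infty$ with $N/n_N\to\infty$ and $J_N/(n_N\lambda_N)\to0$. Partition $\Theta$ into at most $J_N$ Borel cells of diameter $o(1)$.

Apply the non-private estimator to $n_N$ disjoint blocks of size $\lfloor N/n_N\rfloor$. The vector of relative frequencies of the cells has $\ell_1$-sensitivity at most $2/n_N$. Add independent copies of $4\xi/(n_N\lambda_N)$ to its coordinates, which is private by Lemma 1. Take an $\ell_1$-nearest probability vector, draw a cell from it, and output a fixed point of that cell.

The law of the selected cell is within $O(J_N/(n_N\lambda_N))$ in total variation of the law of the cell of one block estimate. The two estimators therefore have the same weak limits.

(b) *Necessity.* The set $\{P\ll\nu\}$ is separable in total variation. By (2.1) and a diagonal argument, $Q_{N,P}$ converges for all $P\ll\nu$ along one subsequence. This defines the extension.

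Fix $t>c\,\mathrm{TV}(P,P')$. Maximally coupled samples differ in at most $t/\lambda_N$ records with probability tending to one. Lemma 1(a) and (d) give $Q_P\preceq_tQ_{P'}$. Now let $t$ decrease to $c\,\mathrm{TV}(P,P')$.

*Sufficiency.* If $c=0$, the family is constant and is attained by ignoring the data. Let $c>0$. Take nested finite partitions that generate the Borel sets, the $N$-th having $o(N)$ cells. With $\mathbb P_N$ the empirical measure, form the histogram
$$\hat P_N=\sum_A\mathbb P_N(A)\,\nu(\cdot\mid A),$$
where $\nu(\cdot\mid A)=\nu$ for null cells. Martingale convergence controls its bias, and its stochastic error is at most of order $\sqrt{o(N)/N}$. Hence $E\,\mathrm{TV}(\hat P_N,P)\to0$.

Output a draw from $Q_{\vartheta_N\hat P_N+(1-\vartheta_N)\nu}$. By (2.2), this is $(c\vartheta_N/N)$-stable. By Lemma 1(c), it is private if $\vartheta_N\uparrow1$ slowly enough. By (2.2) again, its law converges to $Q_P$ in total variation. ■

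### 5.2 Proofs for Section 3

**Proof of Theorem 2.** Average $V$ over the $\lceil\sqrt N\rceil$ records nearest to the cutoff on each side. Their distance from the cutoff tends to zero in probability, so the averages are consistent for $m(0\pm)$. Applying $\phi$ and then Theorem 1(a), with $\Theta=[-\infty,\infty]$, proves identification when $N\lambda_N\to\infty$.

Now let $N\lambda_N$ be bounded, and fix $P$ and $t$. Define $P_w$ by replacing the conditional law of $V$ on $\{|X|<w\}$ by fixed laws, one on each side, that give the effect $t$. Then $P_w\in\mathcal P_{RD}$, and (2.1) gives
$$P(t\in I_N)\ge P_w(t\in I_N)-N\lambda_NP(|X|<w).$$
Let $N\to\infty$ and then $w\to0$ to obtain the claim about confidence sets. A short fixed interval around a consistent estimator would contradict that claim. ■

In the remaining proofs $h=h_N$, and we assume that $\lambda_N\to0$. This is automatic when $\kappa>0$, because $\kappa_N\lambda_N=\sigma_N^2h^s$. When $\kappa=0$, multiply the privacy parameters by $\sqrt{\kappa_N}$. This strengthens the guarantee and leaves $h$, $\sigma$ and $\kappa$ unchanged for large $N$. The lower bounds for $\kappa=0$ do not use privacy, so they are unaffected.

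For the upper bounds, fix $\gamma\in(0,1)$ and put
$$N_1=\lfloor\gamma N\rfloor,\qquad n=N-N_1,\qquad b=h/(1-\gamma),\qquad\vartheta=(1-\gamma)^s.$$
Then
$$\frac1{nb^{2s+1}}\sim\vartheta^2\sigma_N^2,\qquad\frac1{nb^{s+1}}\sim\vartheta\kappa_N\lambda_N.\tag{5.2}$$

**LEMMA 2.** *There is a $(\lambda_N/2)$-stable mechanism that uses the first $N_1$ records, does not depend on $\eta$, and outputs $\hat\eta$ and $\hat p\in\Pi$ with the following properties. Along every sequence that approaches $\eta$, we have $\hat\eta\to\eta$ in probability. Moreover, the polynomial*
$$\Delta_N(u)=b^{-s}(p_N-\hat p)(bu)$$
*satisfies, for each $j\ge1$, a finite bound on $\limsup_NE\|\Delta_N\|^j$ that does not depend on the sequence.*

**Proof.** Treat each side separately. Let $e(u)$ be the vector of monomials of degree less than $s$, multiplied by $1\{0<\pm u\le1\}$. Write $e_i=e(X_i/b)$. Form the sums of
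$$e_ie_i^\top,\qquad e_iV_i^\top,\qquad1\{0<\pm X_i\le b\}V_iV_i^\top,$$
and divide them by $N_1b$. Their joint $\ell_1$-sensitivity is $O(1/(Nh))$. By Lemma 1(a), noise of scale $O(1/(Nh\lambda_N))=O(h^s)$ makes them $(\lambda_N/2)$-stable. Call the first two noisy matrices $\hat\Gamma$ and $\hat\beta$. The noisy moments of order zero in $X$ give a consistent $\hat\eta$.

Write $p_N(bu)=\theta_N^\top e(u)$ for $0<\pm u\le 1$. Since $m_N$ and $r_N$ are bounded, $\theta_N$ lies in a known ball, of radius $c_0$ say. Let $\hat\theta$ minimize $\|\hat\beta-\hat\Gamma\theta\|$ over this ball, and let $\hat p$ be the corresponding polynomial. Then
$$\|(E\hat\Gamma)(\hat\theta-\theta_N)\|\le2\|\hat\beta-\hat\Gamma\theta_N\|+2c_0\|\hat\Gamma-E\hat\Gamma\|.$$

The matrix $E\hat\Gamma$ tends to the invertible matrix $f_\pm\int ee^\top$. The mean of $\hat\beta-\hat\Gamma\theta_N$ is $O(h^s)$, because $r_N\in\mathcal R$. By Rosenthal's inequality, the centered sampling terms are $O((Nh)^{-1/2})=O(h^s)$ in every $L^j$. The same order holds for the noise. The limiting constants involve the sequence only through $f_\pm$. ■

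Both upper bounds use the remaining records through
$$\Xi_N(k)=\frac1{nb^{s+1}}\sum_{i>N_1}\frac{k(X_i/b)^\top(V_i-\hat p(X_i))}{f_{X_i}}.$$
Put $g_N=\Delta_N+b^{-s}r_N(b\,\cdot)$, which belongs to $\Delta_N+\mathcal R$. Condition on any sequence of pilot outputs for which $\Delta_N$ is bounded. Then, on every finite-dimensional $\mathcal S$,
$$\Xi_N-\langle\cdot,g_N\rangle\Rightarrow\vartheta\sigma\mathbb G.\tag{5.3}$$

Indeed, the conditional mean is $\int k^\top g_N\,f_N(bu)/f_u\,du=\langle k,g_N\rangle+o(1)$. By (5.2), the conditional variance tends to $\vartheta^2\sigma^2S(k)^2$, and the normalized summands are uniformly $o(1)$. The Lindeberg theorem gives (5.3).

Each record enters only one stage. By Lemma 1(a) and (c), the whole mechanism is private provided that, for some fixed $\vartheta'<1$, the second stage is $\vartheta'\lambda_N$-stable for every pilot output.

**Proof of Theorem 3.** Put $\tau_0=\phi(m_+,m_-)$ and $R'=1+\max_{\|p\|\le R}|\dot\tau(p)|$.

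***Lower bound.*** Let $T_N$ be private, with finite worst-case limiting risk $\mathcal L'$. Fix $R$ and $\gamma>0$. Let $U_N$ be the projection of $(T_N-\tau_0)/h^s$ on $[-R',R']$, and let $\bar\ell$ bound all losses on $[-2R',2R']$. It suffices to construct a rule whose risk is at most $\mathcal L'+2\gamma\bar\ell$ whenever $\|p\|\le R$.

*Step 1: a multinomial family.* Choose $M$ such that $|p_j(u)|\le C_j|u|^s$ whenever $|u|\ge M$ and $\|p\|\le R$. Partition $[-M,M)$ into equal intervals $I$, with $0$ as an endpoint. A *cell* is a pair $e=(I,v)$ with $v$ in the support of $G_I$. Its weight is $w_e=|I|f_IG_I(\{v\})$.

Under the base law $P_0$, let $X$ have density $f_\pm$ on the two halves of a symmetric interval, and let $V$ given $X$ have law $G_\pm$. For a vector $y=(y_e)$ and large $N$, let $P_{N,y}$ spread mass $h(w_e+h^sy_e)$ uniformly on $hI\times\{v\}$. Outside these cells, let it be proportional to $P_0$. On $hI$, its conditional mean is
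$$m_I+h^s(Ay)_I+O(h^{2s}),\qquad(Ay)_I=\frac1{|I|f_I}\sum_vy_{(I,v)}(v-m_I).$$
The linear map $A$ is onto the space of step functions for this partition.

*Step 2: comparison with the model.* Fix $\|p\|\le R$ and $r\in\mathcal R$, and put $g=p+r$. Bars denote averages over the intervals $I$.

On $[-M,M)$, let $\tilde g=p+\tilde r$, where $\tilde r_j(u)$ is $\bar r_j(u)$ clipped to $\pm C_j|u|^s$. Elsewhere let $\tilde g=0$. By the choice of $M$, we have $\tilde g\in p+\mathcal R$. Also $|\tilde g-\bar g|\le\omega$ on $[-M,M)$, where $\omega$ tends to zero with the mesh, uniformly in $(p,r)$.

Take any $y$ with $Ay=\bar g$. Let $m_{N,y}$ and $\Sigma_{N,y}$ be the conditional moments of $P_{N,y}$. Define $\tilde P_N$ by its density with respect to $P_{N,y}$,
$$1+t_N(x)^\top(v-m_{N,y}(x)),\qquad t_N(x)=\Sigma_{N,y}(x)^{-1}\big(m_x+h^s\tilde g(x/h)-m_{N,y}(x)\big).$$
Since $t_N=O(h^s)$, this is a probability law for large $N$. Its conditional mean is exactly $m_x+h^s\tilde g(x/h)$. Hence $(\tilde P_N)$ approaches $\eta$, and $\tau(\tilde P_N)=\tau_0+h^s(\dot\tau(p)+o(1))$.

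For a constant $C'$ that depends only on $\eta$ and $M$,
$$\mathrm{TV}(\tilde P_N,P_{N,y})\le C'h^{s+1}(\omega+o(1)),\qquad\chi^2(\tilde P_N,P_{N,y})\le C'h^{2s+1}(\omega^2+o(1)).$$
If $\kappa>0$, use the first bound with (2.1). If $\kappa=0$, then $Nh^{2s+1}\to1$, and we use the second bound with Pinsker's inequality for the product laws.

In either case we can fix the mesh, independently of $p$, $r$ and $y$, so that the two laws of $U_N$ are within $\gamma+o(1)$ in total variation. For large $N$, the projection that defines $U_N$ does not increase the loss under $\tilde P_N$. Therefore
$$\limsup_NE_{P_{N,y}}\ell(U_N-\dot\tau(p))\le\mathcal L'+\gamma\bar\ell\qquad\text{whenever }Ay=\bar g.\tag{5.4}$$

*Step 3: a limiting kernel.* Let $n_e$ be the cell counts, and put $Z_{N,e}=(n_e-Nhw_e)/(Nh^{s+1})$. Under $P_{N,y}$, we have $Z_N\Rightarrow y+\sigma\zeta$, where the $\zeta_e$ are independent $N(0,w_e)$ variables.

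Given the counts, the law of the sample does not depend on $y$. Let $K_N(y')$ be the conditional law of $U_N$ given $n_e=\lfloor Nhw_e+Nh^{s+1}y'_e\rfloor$ for all $e$. For infeasible counts, use a fixed law. The law of $U_N$ is then $EK_N(Z_N)$.

Suppose first that $\kappa>0$, and define the norm
$$|y|_*=\max\Big\{\sum_ey_e^+,\ \sum_ey_e^-\Big\}.$$
Samples with count vectors $(n_e)$ and $(n'_e)$ can be coupled to differ in $|(n_e-n'_e)|_*$ records. To do so, match as many cell labels as possible, including the label "outside". Use identical records for matched labels, and apply one common random permutation.

Lemma 1(b) now gives $\mathrm{TV}(K_N(y),K_N(y'))\le|y-y'|_*/\kappa+o(1)$ on compact sets. A diagonal argument yields a subsequence along which $K_N(y_N)\Rightarrow K_0(y)$ whenever $y_N\to y$. The kernel $K_0$ is Lipschitz in total variation. By Lemma 1(a) and (d),
$$K_0(y)\preceq_{|y-y'|_*/\kappa}K_0(y').\tag{5.5}$$
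Along this subsequence, the law of $U_N$ converges to $EK_0(y+\sigma\zeta)$ for every $y$.

Suppose next that $\kappa=0$, so that $\sigma=1$. The counts are within $O(h)$ in total variation of independent Poisson variables. Add independent uniform variables on $[0,1)$ to them, which leaves $K_N(Z_N)$ unchanged. By Stirling's formula and Scheffé's lemma, the resulting $Z_N$ converges to $y+\zeta$ in total variation.

Choose $\iota>0$ with $\mathrm{TV}(\zeta,\sqrt{1+\iota^2}\,\zeta)\le\gamma$. The smoothed kernels $y\mapsto EK_N(y+\iota\zeta)$ are uniformly Lipschitz in total variation. Let $K_0$ be a subsequential limit of them.

In both cases, (5.4) gives
$$E\int\ell(t-\dot\tau(p))\,K_0(y+\sigma\zeta)(dt)\le\mathcal L'+2\gamma\bar\ell\qquad\text{whenever }Ay=\bar g.\tag{5.6}$$

*Step 4: removing the nuisance directions.* Average $K_0(y+y')$ over $y'$ uniform on the ball of radius $j$ in $\ker A$. Each average has the Lipschitz property and satisfies (5.6). When $\kappa>0$, it also satisfies (5.5).

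These properties pass to a subsequential limit $K_1$ as $j\to\infty$. A fixed shift changes the uniform law on the ball by $o(1)$ in total variation. Hence $K_1$ is invariant under shifts in $\ker A$.

*Step 5: the rule.* Let $\mathcal S$ be the space of step functions for the partition. Define a linear map $\Psi$ into $\mathcal S^*$ by
$$(\Psi y)(k)=\sum_ey_e\psi_k(e)=\langle k,Ay\rangle.$$
It is onto and has null space $\ker A$. Thus $K(\Psi y)=K_1(y)$ defines a continuous kernel on $\mathcal S^*$.

The variance of $(\Psi\zeta)(k)$ is $\sum_ew_e\psi_k(e)^2=S(k)^2$. If $Ay=\bar g$, then $\Psi y=\langle\cdot,g\rangle$ on $\mathcal S$. So (5.6) bounds the risk of $(\mathcal S,K)$.

It remains to check (3.2). The extreme values of $\psi_k$ are attained at vertices of the cube, all of which are charged by $G_\pm$. Also $\sup\psi_k\ge0\ge\inf\psi_k$. Consequently
$$\sup_{|y|_*\le1}(\Psi y)(k)=\max_e\psi_k(e)-\min_e\psi_k(e)=D(k).$$
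Hence $\Psi$ maps the unit ball of $|\cdot|_*$ onto the unit ball of $D^*$, and (5.5) implies (3.2).

***Upper bound.*** We may assume that $\mathcal L<\infty$. Fix $\gamma$ and run the pilot of Lemma 2. Choose $\beta>0$ so small that $\phi$ is smooth on the product of the closed $\beta$-balls around $m_\pm$, and
$$[0,1]^d-m'\subset\vartheta^{-1/2}\big([0,1]^d-m_\pm\big)\qquad\text{whenever }|m'-m_\pm|\le\beta.\tag{5.7}$$

For $R\ge1$, to be chosen below, take a rule $(\mathcal S,K)$ with risk at most $\mathcal L+\gamma$ on $\|p\|\le R$. After projection, its decisions lie in $[-R',R']$. Let the kernels in $\mathcal S$ be supported in $[-M,M]$.

Output zero unless the pilot passes the check $\sup_{|x|\le Mb}|\hat p(x)-m_x|\le\beta$. If it passes, draw
$$T\sim K\big(\Xi_N+\sqrt{1-\vartheta^2}\,\sigma\mathbb G'\big),$$
where $\mathbb G'$ is an independent copy of $\mathbb G$, and output $T_N=\phi(\hat p(0+),\hat p(0-))+b^sT$. If $\kappa=0$, first add independent copies of $\sqrt{\kappa_N}\,\xi$ to the coordinates of $\Xi_N$ in a fixed basis. This does not affect (5.3).

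*Privacy.* By (5.7) and (5.2), replacing one second-stage record changes $\Xi_N$ by at most $(\vartheta^{1/2}+o(1))\kappa_N\lambda_N$ in the norm $D^*$. If $\kappa>0$, the second stage is $(\vartheta^{1/2}+o(1))\lambda_N$-stable by (3.2). If $\kappa=0$, it is $O(\sqrt{\kappa_N}\lambda_N)$-stable. The mechanism is therefore private.

*Risk.* We distinguish three events.

If the check fails, then $\|\Delta_N\|$ is at least a positive multiple of $h^{-s}$ for large $N$. By Lemma 2, this event has probability $O(h^j)$ for every $j$. The normalized error on it is $O(h^{-s})$, so it contributes $o(1)$ to the risk.

If the check passes and $\|\Delta_N\|>R$, the normalized error is at most a multiple of $\|\Delta_N\|$. The multiple does not depend on $R$ or on the rule. By Lemma 2, we can choose $R$ so that this event contributes at most $\gamma+o(1)$ along every sequence.

If $\|\Delta_N\|\le R$, the check passes for large $N$, and
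$$\frac{T_N-\tau(P_N)}{h^s}=\vartheta^{-1}\big(T-\dot\tau(\Delta_N)\big)+o(1).$$
Take any sequence of such pilot outputs. Pass to a subsequence along which $\Delta_N$ and $\langle\cdot,g_N\rangle\in\mathcal S^*$ converge. By (5.3) and the continuity of $K$, the conditional value of $E\ell(T-\dot\tau(\Delta_N))$ has the same limit as the risk of the rule at the parameter $(\Delta_N,g_N-\Delta_N)$. That limit is at most $\mathcal L+\gamma$.

Finally, our losses satisfy $\ell(t/\vartheta)\le(1+o(1))\ell(t)+o(1)$ uniformly in $t$ as $\vartheta\uparrow1$. Letting $\gamma\to0$ completes the proof. ■

**Proof of Theorem 4.** Let $\mathcal H$ be the open set of $\eta$ with positive densities, interior means, positive definite covariance matrices, and $\phi(m_+,m_-)$ defined. For $\eta\in\mathcal H$, let $k^\eta$ be the unique feasible kernel that equals an element of $\Pi$ on $[-1,1)$ and vanishes elsewhere. It is continuous in $\eta$, and its existence shows that $\rho<\infty$.

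The function $q$ is continuous, homogeneous of degree one, and positive away from the origin. Take a piecewise constant $p\in\Pi$ with $\dot\tau(p)=1$. For a fixed large $M$ and every feasible $k$,
$$1=\langle k,p\rangle\le B(k)+\int_{-M}^M|k^\top p|.$$
The last integral is bounded by a multiple of $\min(S(k),D(k))$. Hence $\rho>0$.

The function $\rho$ is also continuous. As $\eta'\to\eta$, the ratios $S_{\eta'}/S_\eta$ and $D_{\eta'}/D_\eta$ tend to one uniformly on $\mathcal K\setminus\{0\}$. The two feasible sets differ by the translation $k^{\eta'}-k^\eta$, which tends to zero in $B$, $S$ and $D$.

(a) By continuity, $\mathcal H$ has a countable, locally finite open cover $(\mathcal H_i)$ with the following property. For each $i$ there is a kernel $k_i$ orthogonal to $\Pi$ such that $J_\eta(k^\eta+k_i)<(1+\gamma)\rho(\eta)$ on $\mathcal H_i$.

Run the pilot, take the first $i$ with $\hat\eta\in\mathcal H_i$, and put $\hat k=k^{\hat\eta}+k_i$. Release (3.4) together with $\rho(\hat\eta)$. If $\hat\eta\notin\mathcal H$, release zero. The second stage is $\vartheta\lambda_N$-stable, so the mechanism is private. The estimate $\rho(\hat\eta)$ is consistent.

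By Lemma 2, it suffices to argue conditionally on sequences of pilot outputs with $\hat\eta\to\eta$ and $\Delta_N$ bounded. By local finiteness, we may pass to a subsequence on which $i$ is constant. Then $\hat k$ converges uniformly to the feasible kernel $k=k^\eta+k_i$, and $J_\eta(k)\le(1+\gamma)\rho(\eta)$. Also $\hat f_\pm\to f_\pm$ and $\hat D\to D(k)$.

By (5.2), (5.3) and feasibility,
$$\frac{T_N-\tau(P_N)}{b^s}-\langle k,g_N-\Delta_N\rangle\Rightarrow\vartheta\sigma S(k)\mathcal N+\kappa D(k)\xi.$$
The centering term is at most $B(k)$ in absolute value. The limit law is continuous, symmetric and unimodal. By Anderson's inequality, replacing $\vartheta$ by one can only increase its tails. Thus $T_N$ has radius $(1+\gamma)\rho(\eta)/\vartheta$. Since $\gamma$ is arbitrary, (a) follows.

(b) Consider the three listed cases. Put $H=F$ if $\sigma=0$ and $H=\Phi$ otherwise, and let $z=H^{-1}(1-\alpha)$. Then
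$$J_\eta(k)=B(k)+z\|k\|,\qquad\|k\|=\big(\sigma^2S(k)^2+\kappa^2D(k)^2\big)^{1/2}.$$

*A least favorable function.* The norm $J_\eta$ induces a quotient seminorm on $\Pi^*$, whose value at $\dot\tau$ is $\rho$. The Hahn–Banach theorem gives $p\in\Pi$ with $\dot\tau(p)=\rho$ and $\langle k,p\rangle\le J_\eta(k)$ for all $k$. Since $\min_{r\in\mathcal R}\langle k,r\rangle=-B(k)$,
$$\sup_{k\in\mathcal K}\ \min_{r\in\mathcal R}\big\{\langle k,p+r\rangle-z\|k\|\big\}\le0.$$

Fan's theorem [13] permits exchanging the two operations when the objective is concave in $k$ on a convex set, and convex and lower semicontinuous in $r$ on a compact convex set. These conditions hold if we identify $\mathcal R$ with a product of weak-star compact unit balls of $L^\infty$. Hence there is $r\in\mathcal R$ such that $g=p+r$ satisfies $|\langle k,g\rangle|\le z\|k\|$ for all $k$.

*Two points.* Fix $\theta\in(0,1)$ and any rule $(\mathcal S,K)$. Let $\pi_\pm$ be the probability that $T>0$ under the parameter $\pm\theta(p,r)$.

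Extend $\langle\cdot,\theta g\rangle$ from the diagonal of $\mathcal S\times\mathcal S$ by the Hahn–Banach theorem, using the seminorm $(\sigma^2S(k_1)^2+\kappa^2D(k_2)^2)^{1/2}$. This gives $\langle\cdot,\theta g\rangle=\mathbf x_1+\mathbf x_2$ with
$$|\mathbf x_1(k)|\le t_1\sigma S(k),\qquad|\mathbf x_2(k)|\le t_2\kappa D(k),\qquad t_1^2+t_2^2\le\theta^2z^2.$$
We take $t_1=0$ if $\sigma=0$, and $t_2=0$ if $\kappa=0$.

Let $\mathcal A=\{(\mathbf x,u):u\le F^{-1}(K(\mathbf x)((0,\infty)))\}$. Applying (3.2) to the shift $\mathbf x_2$, which is zero when $\kappa=0$, gives
$$\pi_+\le\Pr\big((\sigma\mathbb G+\mathbf x_1,\ \xi-t_2)\in\mathcal A\big),\qquad\pi_-\ge\Pr\big((\sigma\mathbb G-\mathbf x_1,\ \xi+t_2)\in\mathcal A\big).$$

If $\sigma=0$, the two random pairs differ by a shift of $F$ of size at most $2\theta z$. In the other two cases they differ by a Gaussian shift of Mahalanobis length at most $2\theta z$. Their total variation distance is therefore at most $2H(\theta z)-1$, and
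$$\max(\pi_-,1-\pi_+)\ge1-H(\theta z)>\alpha.$$

Under $-\theta(p,r)$, the event $T>0$ means an error above $\theta\rho$. Under $\theta(p,r)$, the event $T\le0$ means an error of at most $-\theta\rho$. Given $0\le\varrho<\theta\rho$, choose continuous monotone losses with
$$1\{\pm t\ge\theta\rho\}\le\ell_\pm(t)\le1\{\pm t>\varrho\}.$$
For $\mathbb L=\{\ell_+,\ell_-\}$ we have shown that $\mathcal L\ge1-H(\theta z)>\alpha$. By Theorem 3, no private estimator has radius $\varrho$. Now let $\theta\uparrow1$.

In the remaining case $\sigma>0$, and dropping (3.2) can only lower $\mathcal L$. The same argument, with $\kappa$ replaced by zero in (3.3), gives a positive lower bound on the radius. ■
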